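# The Fault Threshold of Distributed Information Spreading in Aggregate Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-stabilizing algorithms recover from corrupted memory provided the corruption stops. This paper determines how much corruption can be tolerated when it never stops. The network is fixed, undirected and synchronous, and devices know their own and their neighbors' identifiers. In every round an adversary overwrites each device's entire state with probability $p$. With unrestricted memory and messages, the critical rate for networks of maximum degree $\Delta\to\infty$ is $(c+o(1))\ln\ln\ln\Delta/\ln\ln\Delta$. Here $c=\frac12\ln2$ for independent faults and $c=\frac14$ for correlated ones. For small $p$ below this threshold, an algorithm with no global knowledge computes the exact output of any spreading block from any initial state. Each device is correct with probability $1-O(p)$ at every time after a nearly optimal delay. Above the threshold, every algorithm errs on a star with probability about one half or more. On large networks of polynomial growth, memory polynomial in the word length suffices at a small constant fault rate, with slowdown arbitrarily close to one apart from an additive delay.

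## I. Introduction

Sensor fields, robot swarms and other open distributed systems are assembled from many unreliable devices. Aggregate computing programs such systems by composing a few self-stabilizing blocks [2]. The most basic is the $G$-block, which spreads information such as the distance to a set of sources.

Self-stabilization describes what happens after the last disturbance. Mo, Dasgupta and Beal [1] argued that a block should also withstand disturbances that persist, and proved ultimate bounds for a general $G$-block under small perturbations of the edge weights. Later work treats asynchronous [3] and prescribed-time [4] variants. Protocols such as [5] confine the damage done by a burst of corruption.

These guarantees do not cover *persistent corruption of the state itself*. If each device fails with a fixed small probability per round, a large network has essentially no fault-free rounds. Gauci *et al.* [6] ran the hop-count gradient on a thousand robots and found that rare, brief errors cascade through the swarm. We show in Section II that no choice of parameters protects the block of [1] from such faults.

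Computation under perpetual faults goes back to von Neumann [7]. Toom [8] and Gács [9] achieved it on lattices. McCann and Pippenger [10] determined, up to a logarithm, the degree needed to remember a bit at high fault rates. In these works the designer chooses the graph and the initial state. Self-stabilization of tilings under continuing noise is left open in [11]. Interactive coding [12] allows arbitrary graphs but assumes reliable processors, while in [13] errors arise when a node first forms its opinion.

We ask what fault rate can be tolerated on an *arbitrary, unknown* network from an *arbitrary* initial state, and at what cost in speed. We assume synchronous rounds, a fixed graph and locally known identifiers, and obtain three answers.

1. *There is a sharp threshold, and it barely depends on the network.* With unrestricted memory, a small rate $p$ is tolerable on all networks of degree up to $\exp\exp\big((c-o(1))\,p^{-1}\ln(1/p)\big)$, whatever their size (Theorem 1). The constant $c$ cannot be increased (Theorem 2).
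2. *Below the threshold, resilience costs almost no speed.* If a node's answer is determined within $r$ hops in an $N$-node network, it recovers in $r+O\big(1+(r+\ln N)/\ln(1/p)\big)$ rounds. The leading term is needed even without faults, and the logarithmic term is needed in the worst case (Theorem 3).
3. *On large networks of polynomial growth, small memory suffices.* A self-stabilizing algorithm on $w$-bit words that settles in $T\le2^w$ rounds can be made to tolerate a small constant rate using $w^{O(1)}$ bits and $(1+\eta)T+w^{O(1)}$ rounds, for any fixed $\eta>0$ (Theorem 4).

Several tools are borrowed. Relaying along all routes is due to Dolev [14], and the principle that no two plausible fault sets should cover a cut appears in [15]. Stabilization by continual recomputation is from [16]. The contour count is the standard one of oriented percolation [17]. Theorem 4 uses hierarchical simulation in the manner of [9], [19]. The main new step is to find, in every graph, a reliable store of information that a node can discover while under attack, and to show that the star is the worst case.

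Section II gives the model and the algorithm. Section III proves resilience below the threshold, and Section IV gives the lower bounds. Section V treats small memory, Section VI discusses design choices, and Section VII concludes.

## II. Algorithm

Section II-A recalls the block of [1] and exposes a shortcoming. Section II-B states the fault model, and Section II-C presents the new block.

### A. The spreading block of [1]

Let $\mathcal G$ be a graph on a set $V$ of $N$ nodes. Write $\mathcal N(i)$ for the neighbors of $i$ and $B(i,r)$ for the nodes within $r$ hops of $i$. Node $i$ has a maximum value $s_i\in[0,\infty]$ and edge weights $e_{ik}$. The function $f(a,e)$ is nondecreasing in $a$ and obeys $f(a,e)\ge a+\sigma$ for some $\sigma>0$. The block computes

$$\tilde x_i(t+1)=\min\Big\{s_i,\ \min_{k\in\mathcal N(i)}f(\hat x_k(t),e_{ik})\Big\},\tag{1}$$

$$\hat x_i(t+1)=\begin{cases}\tilde x_i(t+1)&\hat x_i(t)\ge M\text{ or }|\hat x_i(t)-\tilde x_i(t+1)|\le D,\\ g(\hat x_i(t))&\text{otherwise,}\end{cases}\tag{2}$$

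where $g(x)\ge x+\delta$ and $\delta>0$. The *value* of a path from $j$ to $i$ is obtained by starting with $s_j$ and applying $f$ along its edges. Let $x_i$ be the least value of a path ending at $i$. By [1, Theorems 1 and 2], with constant symmetric weights and some finite $s_j$, the estimates converge to these $x_i$. Distance estimation is the case $f(a,e)=a+e$.

**Proposition 1.** *Consider distance estimation on the path $0,1,\dots,N-1$ with unit edges, $s_0=0$ and all other $s_j=\infty$. Start at $\hat x_j=j$. In each round, independently with probability $p$, overwrite each $\hat x_j$ by $j+1$. Then for all $M,D,\delta$ and $t\ge i$, one has $\Pr[\hat x_i(t)=x_i]\le(1-p)^i$.*

*Proof.* By induction, $\hat x_j(t)\ge j$ always. Suppose $\hat x_i(t)=i\ge1$. Then $i$ was not overwritten at $t$, it used the first case of (2), and $\hat x_{i-1}(t-1)=i-1$. Iterating, $i$ specified updates were all free of faults. ∎

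### B. Definitions and assumptions

**Assumption 1.** The graph is finite, connected, undirected and fixed, with degrees at most $\Delta$, where $\Delta\ge3$. Nodes have distinct identifiers. In each round $t\ge1$, node $i$ obtains a *reading* with two parts. Its *label* lists its own identifier and those of its neighbors. Its *input* $u_i(t)$ is a tuple of numbers lying in a box $U_i$ that is unknown to the nodes.

For spreading, the input comprises $s_i$ and the $e_{ik}$. The boxes model the perturbations of [1], and inputs are constant when the boxes are points.

An *algorithm* is a rule that computes the state $z_i(t)$ from the reading of $i$ at $t$ and the states of $i$ and its neighbors at $t-1$. A node knows which neighbor holds which state. Its output is a function of its state. Memory and local computation are unrestricted until Section V.

**Definition 1.** A *run with fault set* $\mathcal F\subset V\times\{1,2,\dots\}$ has arbitrary initial states and arbitrary inputs in the boxes. It follows the rule at every $(i,t)\notin\mathcal F$ and has arbitrary states on $\mathcal F$.

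In the *independent model*, each pair lies in $\mathcal F$ independently with probability $p$. In the *correlated model*, $\mathcal F$ has any distribution obeying

$$\Pr[A\subset\mathcal F]\le p^{|A|}\quad\text{for every finite }A.\tag{3}$$

The *error probability* at $(i,t)$ is the probability that some run with fault set $\mathcal F$ has a wrong output there.

Independent faults also obey (3). Throughout, $\lambda=\ln(1/p)$, and $c=\frac12\ln2$ in the independent model while $c=\frac14$ in the correlated one.

**Definition 2.** A *task* specifies a class of *admissible networks*, that is, labelled graphs with constant inputs, and an answer $x_i$ for each node of each. The *radius* $r_i$ is the least $r$ such that every admissible network with the same readings on $B(i,r)$ has the same $x_i$.

We assume that every choice of inputs from the boxes is admissible. For spreading, the admissible weights, possibly asymmetric, range over an interval on which $f$ has the stated properties, and $x_i$ is the least path value. Any composition of blocks with a unique limiting output also defines a task.

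### C. A relaying block

Fix a node $i$ and a time $t$. It is convenient to count time backwards. The *point* $(j,s)$ is node $j$ at *age* $s$, meaning time $t-s$. A *walk* is a sequence of points of consecutive increasing ages whose successive nodes are equal or adjacent. It is *$Z$-free* if it avoids the set $Z$. The *origin* is $(i,0)$.

**Relaying.** The state of $i$ is a finite table $z$ indexed by walks from the origin. In each round, $i$ enters its reading under the one-point walk. It also copies the previous tables of itself and its neighbors, prefixing $i$ to each walk. By induction on the length of the walk,

$$\text{an $\mathcal F$-free walk $\omega$ from the origin to $(j,s)$, with $s<t$, has $z(\omega)$ equal to the reading of $j$ at $t-s$.}\tag{4}$$

**Decoding.** List the nodes as $v_1=i,v_2,\dots$ in breadth-first order from $i$, scanning neighbors by identifier. The labels of $v_1,\dots,v_{n-1}$ determine $v_n$ and the breadth-first tree on $v_1,\dots,v_n$. From the same labels, Section III constructs an age $T_n$ and a family $\mathcal A_n$ of plausible fault sets.

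Node $i$ decodes the readings in this order. Each field of the reading of $v_n$ is estimated by

$$\min_{A\in\mathcal A_n}\ \max\big\{z(\omega):\ \omega\text{ an $A$-free walk from the origin to some }(v_n,s),\ s\le T_n\big\}.\tag{5}$$

A label counts as one field, under any fixed total order. Missing entries and empty maxima take a top value $\bot$.

Decoding stops when the list is complete, or just before it ceases to be an initial segment of the list of some admissible network. As the table is finite, it does stop. The output is $x_i$ for one such network.

## III. Resilience Below the Threshold

This section proves that (5) decodes correctly. Fix $\varepsilon\in(0,1)$, and take $p$ small in terms of $\varepsilon$, with $\lambda\ge90$. The proof has four steps.

(a) A path of length $\ell$ can be crossed in little more than $\ell$ rounds, and can hold information for a time exponential in $\ell$.

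(b) A node of high degree can hold information for about $\exp(c\lambda/p)$ rounds.

(c) Each node is either far enough away for (a) to provide the storage needed to hear it, or comes after a node to which (b) applies.

(d) All of this survives the union of *two* plausible fault sets, which is what (5) needs.

The next definition expresses (d).

**Definition 3.** A *guard with risk $\rho$* for a property of sets of points is a family $\mathcal A$ such that $A\cup A'$ has the property for all $A,A'\in\mathcal A$, and $\Pr[\mathcal F\notin\mathcal A]\le\rho$ for every fault distribution of the model.

### A. Key lemmas underlying (a,b)

A *line of length* $\ell\ge1$ is a sequence $y_0,\dots,y_\ell$ of successively adjacent nodes in which no node occurs more than twice. The *cell* $(x,s)$, in column $x$ and row $s$, represents the point $(y_x,s)$. A walk along the line changes column by at most one per step. A *crossing* is such a walk from column $0$ to column $\ell$.

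**Lemma 1.** *Let two $Z$-free walks along a line have columns $a(s)$ and $b(s)$, with $a(s_1)\le b(s_1)$ and $a(s_2)\ge b(s_2)$ for some $s_1\le s_2$. Then a $Z$-free walk leads from either one at age $s_1$ to the other at age $s_2$.*

*Proof.* Take the first $s\ge s_1$ with $a(s)\ge b(s)$. If equality holds, switch walks there. Otherwise $a(s)=b(s-1)$ and $b(s)=a(s-1)$, and one switches by standing still. ∎

Define

$$\tau(\ell,\beta)=\Big\lceil\big(1+\tfrac{90}{\lambda}\big)\big(\ell+17+\tfrac{16\beta}{\lambda}\big)\Big\rceil\le\ell+\tfrac{90\ell}{\lambda}+35+\tfrac{32\beta}{\lambda}.\tag{6}$$

**Lemma 2.** *Consider a line of length $\ell$.*

*(A) For $\beta\ge0$, the existence of a $Z$-free crossing within a given age interval $[s,s+\tau(\ell,\beta)]$ has a guard with risk $pe^{-\beta}$.*

*(B) If the nodes are distinct and $L=\lfloor p^{-\ell/20}\rfloor$, the existence of a $Z$-free walk along the line from age $0$ to age $L$ has a guard with risk $6p^{\ell/20}$.*

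*Proof.* In each case we find nonempty sets, called *barriers*, one of which lies in $Z$ whenever the walk does not exist. The guard comprises the sets that contain less than half of every barrier. A union of two such sets contains no barrier. By (3), $\mathcal F$ contains at least half of a barrier $X$ with probability at most $2^{|X|}p^{|X|/2}$.

Consider the cells with $x+s$ even, with *primal edges* from $(x,s)$ up to $(x\pm1,s+1)$. Each primal edge is a diagonal of a unit square, and the other diagonal is its *dual*. Given a set $R$ of even cells, keep the duals of primal edges with exactly one end in $R$, and direct them with that end on their left. A dual edge then points leftward exactly when the lower end of its primal edge is in $R$. It points upward exactly when the left end is in $R$.

The four cells around an interior dual vertex form a cycle, so its in-degree equals its out-degree. The same holds at non-corner vertices on any side of a rectangle whose even cells are all in $R$ or all outside $R$. A leftward dual edge *marks* the upper end of its primal edge. Each cell is marked by at most two edges.

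(A) Shift the interval to $[0,\tau]$ and add an artificial column $-1$. Let $R$ comprise the even cells of that column and all cells reached from column $0$ by $Z$-free upward primal paths. Every marked cell then represents a point of $Z$.

If there is no crossing, column $\ell$ misses $R$. The primal edges between two consecutive rows form a zigzag that starts in $R$ and ends outside it, so the net upward flow of dual edges is one. Flow is conserved off the first and last rows. Hence a simple directed dual path joins row $0$ to row $\tau$.

Its first $\tau$ steps have net rightward displacement at most $\ell+1$, so at least $(\tau-\ell-1)/2$ of them are leftward. As each point is represented by at most two cells, they mark at least $(\tau-\ell-1)/8$ points. Take as barriers all sets of at least this size that are marked by $\tau$-step dual paths from row $0$. There are at most $(\ell+2)4^\tau\le8^\tau$ barriers, each with at most $\tau$ points. The risk is at most

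$$16^\tau p^{(\tau-\ell-1)/16}\le pe^{-\beta},$$

since $16\ln16<45$ and $(1+90/\lambda)(1-45/\lambda)\ge1$.

(B) Add an artificial row $-1$ instead. Let $R$ comprise its even cells and those reached from row $0$ by $Z$-free upward primal paths. If the walk does not exist, row $L$ misses $R$, and the net leftward flow between consecutive columns is one.

Thus a simple dual path joins column $\ell$ to column $0$. It has $m\ge\ell$ steps, at least half of them leftward, and marks at least $m/4$ points of $Z$. With these marked sets as barriers, and since $8p^{1/8}\le p^{1/10}\le\frac12$, the risk is at most

$$(L+2)\sum_{m\ge\ell}(8p^{1/8})^m\le2(L+2)p^{\ell/10}\le6p^{\ell/20}.\qquad∎$$

The next lemma is the source of the constant $c$. Put

$$L_*=\big\lfloor\exp\big((1-2\varepsilon/3)\,c\lambda/p\big)\big\rfloor.$$

**Lemma 3.** *Let node $h$ have degree at least $p^{-2}$. The following property has a guard with risk $p$: any two points $(h,s),(h,s')\notin Z$ with $0\le s\le s'\le L_*$ are joined by a $Z$-free walk.*

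*Proof.* Fix the first $m=\lceil p^{-2}\rceil$ neighbors of $h$, and let $\mu=\lfloor(1-\varepsilon/3)2c/p\rfloor$. A *window* is a set of $\mu$ consecutive ages starting in $[0,L_*]$. The guard comprises the sets that, in every window, contain fewer than $\mu/2$ points of $h$ and touch fewer than $m/2$ of the chosen neighbors.

Let $Z$ be a union of two such sets. In every window, $h$ has a point outside $Z$, and some neighbor is untouched. So the gap between consecutive free points of $h$ lies within a window, and a walk can spend it at an untouched neighbor.

It remains to bound the risk. In a given window, $h$ has at least $\mu/2$ faults with probability at most

$$2^\mu p^{\mu/2}=\exp\big(-(1-\varepsilon/3-o(1))\,c\lambda/p\big).$$

Any $a$ given neighbors are all touched with probability at most $\pi^a$. Here $\pi=\mu p$ in the correlated model and $\pi=1-(1-p)^\mu$ in the independent one. By the choice of $c$, in both cases $\pi\le(1-\gamma)/2$ for small $p$, with $\gamma=\gamma(\varepsilon)\in(0,1)$.

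Apply Markov's inequality to the number of touched $a$-subsets, with $a=\lfloor\gamma m/4\rfloor$. At least half of the neighbors are touched with probability at most

$$\Big(\frac{\pi m}{m/2-a}\Big)^a\le(1-\gamma/2)^a=\exp(-\Omega_\varepsilon(p^{-2})).$$

Summing both bounds over the $L_*+1$ windows gives at most $p$ for small $p$. ∎

### B. Reaching every node

We now carry out (c). Let $d_n$ be the depth of $v_n$, and $P_n$ the tree path from $i$ to $v_n$. Define a ladder of lengths and lifetimes by

$$\ell_0=0,\quad L_0=8000,\qquad \ell_k=2^{k+4},\quad L_k=\lfloor p^{-\ell_k/20}\rfloor\quad(k\ge1).$$

Let $Q_k$ be the tree path from $i$ to the first node of depth $\ell_k$, if there is one. For a tree path $P$ from $i$, write $Q_k^{-1}P$ for the line that runs back along $Q_k$ to $i$ and then along $P$. The *hub* $v_{n_*}$ is the first node of degree at least $p^{-2}$, if there is one.

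**Definition 4.** For $n\ge2$, let $\theta_n=\tau(d_n,2\ln n)$, and let $k(n)$ be the least $k$ with $\theta_n+12\ell_k\le L_k$. Call $v_n$ *deep* if $\ell_{k(n)}\le d_n$, and *shallow* otherwise.

For $k\ge2$ one has $L_{k-1}-12\ell_{k-1}\ge\exp(\lambda\ell_k/50)$. This and (6) give

$$\ell_{k(n)}\le\max\Big\{32,\frac{50\ln\theta_n}{\lambda}\Big\},\qquad18\le\theta_n\le2d_n+35+\frac{64\ln n}{\lambda}.\tag{7}$$

**Lemma 4.** *If $n\ge2$ and $\ln n\le3\lambda d_n$, then $v_n$ is deep. Consequently the hub precedes every shallow node, and is either $i$ or deep.*

*Proof.* By (7), $\theta_n\le229d_n$. If $d_n<32$, then $\theta_n\le L_0$ and $k(n)=0$. If $d_n\ge32$, then (7) gives $\ell_{k(n)}\le d_n$.

If $v_1,\dots,v_{n-1}$ all have degree below $p^{-2}$, then $n\le2p^{-2d_n}\le p^{-3d_n}$, so $v_n$ is deep. This proves the second claim. ∎

We can therefore define $T_1=0$ and

$$T_n=\begin{cases}\theta_n+12\ell_{k(n)}&v_n\text{ deep},\\ T_{n_*}+2\theta_n&v_n\text{ shallow}.\end{cases}$$

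The degree bound enters only through the next lemma.

**Lemma 5.** *There is an absolute constant $C$ such that*

$$T_n\le d_n+C\Big(1+\frac{d_n+\ln n}{\lambda}\Big).\tag{8}$$

*Further, every shallow node has $T_n\le L_*$, provided*

$$\ln\ln\Delta\le(1-\varepsilon)\,c\lambda/p.\tag{9}$$

*Proof.* For deep nodes, (8) follows from (6), (7) and $\ln\theta_n\le\theta_n$.

Let $v_n$ be shallow. As $\theta_n$ is nondecreasing in $n$, (7) gives

$$T_n\le3\theta_n+12(32+\ln\theta_n)\le30\theta_n.$$

By Lemma 4, $d_n<\ln n/(3\lambda)$, so (7) yields (8).

Next, $n\le\Delta^{d_n+1}$, so $\theta_n\le40d_n\ln\Delta$ by (7). Shallowness gives $d_n<\ell_{k(n)}\le32+\ln\theta_n$. Hence, under (9),

$$\frac{\theta_n}{32+\ln\theta_n}\le40\exp\big((1-\varepsilon)c\lambda/p\big).$$

The left side increases with $\theta_n$. At $\theta_n=L_*/30$ it equals $\exp((1-2\varepsilon/3-o(1))c\lambda/p)$, which exceeds the right side for small $p$. Thus $30\theta_n\le L_*$. ∎

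Consider the following requirements on a set $Z$, each imposed when the objects it names exist.

- **(R0)** No point $(i,s)$ with $s\le L_0$ is in $Z$.
- **(R1$_k$)** For $k\ge1$, there is a $Z$-free walk along $Q_k$ from age $0$ to age $L_k$.
- **(R2$_k$)** For $k\ge1$, there is a $Z$-free crossing of $Q_{k-1}^{-1}Q_k$ within the ages $[10\ell_{k-1},10\ell_k]$.
- **(R3)** The hub has the property of Lemma 3.
- **(R4$_n$)** If $v_n$ is deep, there is a $Z$-free crossing of $Q_{k(n)}^{-1}P_n$ within $[10\ell_{k(n)},T_n]$. If it is shallow, there is one of the tree path from the hub to $v_n$ within $[T_{n_*},T_n]$.

The intervals are long enough for Lemma 2(A), because

$$\tau(\tfrac32\ell_k,k)\le5\ell_k,\qquad\tau(\ell_k+d_n,2\ln n)\le\theta_n+2\ell_k,\qquad\tau(2d_n,2\ln n)\le2\theta_n.$$

Guard (R0) by the sets that satisfy it, and the other requirements by Lemmas 2 and 3. The risks sum to at most

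$$8001p+\sum_{k\ge1}\big(6p^{\ell_k/20}+pe^{-k}\big)+p+\sum_{n\ge2}\frac p{n^2}\le8005p.\tag{10}$$

Node $v_1$ *uses* (R0). A deep $v_n$ uses (R0), (R4$_n$), and (R1$_k$), (R2$_k$) for $1\le k\le k(n)$. A shallow $v_n$ uses (R3), (R4$_n$) and whatever the hub uses. Define $\mathcal A_n$ as the intersection of the guards of the requirements that $v_n$ uses.

Both $T_n$ and $\mathcal A_n$ are determined by the labels of $v_1,\dots,v_{n-1}$, as the decoder requires. For a deep node this is because $\ell_{k(n)}\le d_n$, and for a shallow node because $n_*<n$.

**Lemma 6.** *Under (9), for all $A,A'\in\mathcal A_n$ there is an $(A\cup A')$-free walk from the origin to some $(v_n,s)$ with $s\le T_n$.*

*Proof.* Put $Z=A\cup A'$, and call a point *reachable* if a $Z$-free walk leads to it from the origin. The case $n=1$ is (R0).

Let $v_n$ be deep. Let $\alpha_0$ be the walk that stays at $i$ until age $L_0$, and let $\alpha_k$ be the walk in (R1$_k$). We show by induction on $k\le k(n)$ that the points of $\alpha_k$ of age at least $10\ell_k$ are reachable. For $k=0$ this is (R0).

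For $k\ge1$, take the crossing $\omega$ in (R2$_k$). Both $\alpha_{k-1}$ and $\alpha_k$ are defined throughout its duration, as $10\ell_k\le L_{k-1}\le L_k$. Until it first visits the column of $i$, the crossing sweeps all of $Q_{k-1}$. By Lemma 1, that visit can be reached from $\alpha_{k-1}$. Afterwards $\omega$ sweeps all of $Q_k$, so Lemma 1 leads from it to $\alpha_k$ by age $10\ell_k$. This completes the induction.

Since $T_n\le L_{k(n)}$, the first half of the same argument applies to the crossing in (R4$_n$). Its endpoint is therefore reachable.

Let $v_n$ be shallow. By Lemma 4 and the cases above, the hub has a reachable point of age at most $T_{n_*}$. The crossing in (R4$_n$) starts at a free point of the hub whose age lies in $[T_{n_*},L_*]$, by Lemma 5. Requirement (R3) joins these two points. ∎

### C. Proof of resilience

**Theorem 1.** *There is an absolute constant $C$, and for each $\varepsilon\in(0,1)$ a $p_0(\varepsilon)>0$, with the following property. Suppose Assumption 1 holds, $p\le p_0(\varepsilon)$ and $\ln\ln\Delta\le(1-\varepsilon)c\lambda/p$. Fix a node $i$, a radius $r$ and a time*

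$$t>r+C\Big(1+\frac{r+\ln|B(i,r)|}{\lambda}\Big).\tag{11}$$

*Except with probability $Cp$, in every run of the relaying block, node $i$ decodes at time $t$ the true label and an input in $U_j$ for every $j\in B(i,r)$. In particular, for any task with constant inputs and $r=r_i$, its output is exactly $x_i$.*

*Proof.* By (10), except with probability $8005p$, the set $\mathcal F$ lies in every $\mathcal A_n$. Assume this holds. Let $v_n\in B(i,r)$, and suppose inductively that the earlier readings were decoded as claimed. The decoder then uses the correct $v_n$, $T_n$ and $\mathcal A_n$. As $n\le|B(i,r)|$, (8) gives $T_n<t$.

Consider any field in (5). For $A=\mathcal F$, the maximum is over a nonempty set by Lemma 6, and all its entries are true readings by (4). So (5) is at most the largest true value of the field.

For any $A\in\mathcal A_n$, Lemma 6 supplies an $A$-free walk that is also $\mathcal F$-free. So (5) is at least the smallest true value. The label is therefore exact, and the input lies in its box. Such readings extend to an admissible network, so decoding continues.

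The last claim follows from Definition 2. ∎

The block also withstands the perturbations of [1] at the same time as the faults.

**Corollary 1.** *Let $f$ be nondecreasing in both arguments. Let $x_i^-$ and $x_i^+$ be the spreading values at the lowest and highest inputs in the boxes. Under the conditions of Theorem 1, with $r$ the smaller of $\lfloor x_i^+/\sigma\rfloor$ and the hop diameter, the output lies in $[x_i^-,x_i^+]$ except with probability $Cp$.*

*Proof.* If $B(i,r)=V$, this follows from monotonicity. Otherwise, in any admissible network, a path of value at most $x_i^+$ has at most $r$ edges. The optimal path for $x_i^+$ thus lies in the decoded ball, and the output is at most $x_i^+$. The optimal path of the decoded network then also lies in that ball, so its value is at least $x_i^-$. ∎

No algorithm that is exact for constant inputs can guarantee a smaller interval, since constant perturbations attain both ends.

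## IV. Failure Above the Threshold

This section shows that neither the degree condition nor the recovery time can be substantially improved. The arguments use a converse to the decoding principle.

**Lemma 7.** *Consider two networks that differ only in the input of node $j$. Suppose $\mathcal F\cup\mathcal F'$ meets every walk from node $i$ at time $t$ back to node $j$ at a positive time. Then any algorithm has runs on the two networks, with fault sets $\mathcal F$ and $\mathcal F'$ respectively, that have the same $z_i(t)$.*

*Proof.* Start both runs in the same state and advance them together. On $\mathcal F'$, overwrite the second run's state with the first's. On $\mathcal F\setminus\mathcal F'$, overwrite the first run's state with the second's.

The states can then differ only outside $\mathcal F\cup\mathcal F'$, and only at node $j$ or where a state used in the update differed. Tracing a difference at $(i,t)$ backwards would give a forbidden walk. ∎

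**Theorem 2.** *Fix $\varepsilon>0$. Let $p$ be sufficiently small and $\ln\ln\Delta\ge(1+\varepsilon)c\lambda/p$. Consider distance estimation on the star with $\Delta$ leaves and unit edges. For every algorithm and every sufficiently large $t$, there are constant inputs and a fault distribution of the model for which the center has error probability at least $\frac12-p$ at time $t$.*

*Proof.* Give the center maximum value $2$. In network $0$, all leaves have maximum value $\infty$, and the center's answer is $2$. In network $j$, leaf $j$ alone has maximum value $0$, and the answer is $1$.

Divide the last $H=2\kappa b$ rounds into $b$ blocks of $2\kappa$ rounds, with $\kappa$ and $b$ chosen below. Given sets $\mathcal F_0$ and $\mathcal F'$, call a block a *blackout* if their union contains the center throughout the block and touches every leaf during it. No free walk traverses a blackout, since it would have to remain at one leaf.

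Let $J$ be an independent uniform leaf. Obtain $\mathcal F$ from $\mathcal F_0$ by making $J$ faulty in all $H$ rounds. If there is a blackout, Lemma 7 applies to networks $0$ and $J$, so the center errs in one of them. It remains to construct $\mathcal F_0$ and $\mathcal F'$.

*Independent model.* Take $\kappa=\lceil c/p\rceil$ and $b=\lceil p^{-\kappa-1}\rceil$. Let $\mathcal F_0$ and $\mathcal F'$ each have the independent law, coupled separately for each node and block as follows.

At the center, the pattern of $\mathcal F'$ is that of $\mathcal F_0$ with the two halves of the block exchanged. At a leaf, the two patterns are never both empty. This is possible because $(1-p)^{2\kappa}\le\frac12$.

A block is a blackout whenever $\mathcal F_0$ contains the center throughout its first half. So a blackout exists except with probability $(1-p^\kappa)^b\le e^{-1/p}\le p$.

The density of $\mathcal F$ with respect to the independent law is $Y/(\Delta p^H)$, where $Y$ counts the leaves that are faulty in all $H$ rounds. Under that law $Y$ is binomial. By the Cauchy–Schwarz inequality, the total variation distance is at most

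$$\tfrac12(\Delta p^H)^{-1/2}\le p/2\qquad\text{if }\Delta\ge p^{-H-2}.\tag{12}$$

Thus the error probability in network $0$ and the average error probability in the networks $j$ sum to at least $1-2p$.

*Correlated model.* Take $q=p/(1+p)$, $\kappa=\lceil1/(4q)\rceil$ and $b=\lceil q^{-\kappa}\rceil$. Choose one block uniformly. Put its first half at the center in $\mathcal F_0$, and its second half in $\mathcal F'$. Each leaf independently chooses a uniform round of the block and one of the two sets, and places a fault there. The block is always a blackout.

Each block is chosen with probability at most $q^\kappa$, and each leaf choice has probability $1/(4\kappa)\le q$. So $\mathcal F_0$ and $\mathcal F'$ obey (3) with $q$ in place of $p$. If $\Delta\ge q^{-H}/p$, then separating the cases in which $A$ does or does not touch $J$ gives

$$\Pr[A\subset\mathcal F]\le q^{|A|}+\frac{|A|}{\Delta}\,q^{|A|-H}\le q^{|A|}(1+p)^{|A|}=p^{|A|}.$$

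Thus $\mathcal F$ also obeys (3), and the two error probabilities sum to at least one.

In both models $\ln H=(1+o(1))c\lambda/p$. The required lower bounds on $\Delta$ therefore follow from the hypothesis. ∎

Solving $\ln\ln\Delta=c\lambda/p$ for $p$, Theorems 1 and 2 locate the critical rate at

$$p_c(\Delta)=(c+o(1))\,\frac{\ln\ln\ln\Delta}{\ln\ln\Delta}\qquad(\Delta\to\infty).$$

We turn to the recovery time.

**Theorem 3.** *(A) Suppose an algorithm, without faults, eventually solves a task on every admissible network from every initial state. Then for each such network and node $i$, there is an initial state for which the output of $i$ is wrong at all times $1\le t\le r_i$.*

*(B) For $r\ge1$ and $m\ge p^{-3}$, there is a graph with $r+m$ nodes and a node $i$ with the following property. For every algorithm and $1\le t\le r+\lambda^{-1}\ln m-3$, some distance estimation problem with $r_i=r$ gives error probability at least $\frac12-p$ at $(i,t)$ under independent faults.*

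*Proof.* (A) Assume $r_i\ge1$. Take an admissible network with the same readings on $B(i,r_i-1)$ and a different answer at $i$. Initialize $B(i,r_i)$ with states from a settled run on that network. Up to time $r_i$, the state of $i$ is the same in both networks.

(B) Take a path of $r-1$ edges from $i$, and attach $m$ leaves to its far end. Use unit weights, $s_i=r+1$ and all other maximum values infinite. Compare this with the network in which a uniform leaf $J$ has maximum value $0$.

In the first network, add faults at $J$ in rounds $1,\dots,H$, where $H=\lfloor\lambda^{-1}\ln m\rfloor-2$. As in (12), this changes the fault law by at most $p/2$. For $t\le H+r$, every walk from $i$ back to $J$ at a positive time ends at one of these faults. Lemma 7 completes the proof. ∎

By (A), a self-stabilizing composition of blocks that has a unique limiting output and settles within $T$ rounds has $r_i\le T$. Theorem 1 reproduces its output under persistent faults in $T+O(1+(T+\ln N)/\lambda)$ rounds, whether or not the composition contains feedback.

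## V. Resilience With Small Memory

The relaying block uses very large tables. This section shows that small memory suffices, again with almost no loss of speed, on networks like those formed by devices spread over space with bounded density. Proofs are in the Appendix.

**Assumption 2.** For a fixed $a$, every ball obeys $|B(i,r)|\le(r+1)^a$. Readings fit in $w\ge2$ bits, so that $N\le2^w$.

We temporarily allow *clocked* algorithms, whose rule depends on the time modulo a *period*, and whose runs may start at any time.

**Definition 5.** An algorithm $\Phi'$ *$(K,h,E,W)$-simulates* $\Phi$ if there are *regions* $R(v,n)\subset V\times(nE-W,nE]$ with the following properties.

1. Each region has at most $W$ points and contains $\{v\}\times(nE-2E,nE]$. Each point is in at most $W$ regions.
2. Every run of $\Phi'$ from time $t_0$ with fault set $\mathcal F$ induces a run of $\Phi$, with the same boxes, from time $n_0h$, where $n_0=\lceil(t_0+W)/E\rceil$. Its fault set is
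$$\mathcal F'=\{(v,nh):|\mathcal F\cap R(v,n)|>K\}.$$
3. For $n>n_0$, the output of $\Phi'$ at $(v,nE)$ equals that of $\Phi$ at $(v,nh)$, provided $(v,nh)\notin\mathcal F'$ and $v$ has no fault in $(nE-2E,nE]$.

**Lemma 8.** *Under Assumptions 1 and 2, there is an integer $c_0=c_0(a)$ with the following property. Let $K\ge2$, $N\ge4K+1$ and $W=K^{c_0}$. Every clocked algorithm with period $P$ and $S\ge w$ bits of state has a $(K,h,E,W)$-simulation with $h\le E\le(1+1/K)h$ and $E\le W$. The simulation does not depend on the graph and uses at most $WS$ bits. Its period is a multiple of $PE$ and is at most $WP$.*

**Theorem 4.** *For each $a$ and $\eta>0$ there are $p_1,C_1>0$ with the following property. Every algorithm $\Phi$ with $w$-bit states can be converted into an unclocked algorithm $\Phi^*$ with $w^{C_1}$-bit states, depending only on $\Phi,w,a,\eta$.*

*Suppose Assumptions 1 and 2 hold and $N\ge w^{C_1}$. Suppose that in every fault-free run of $\Phi$, the output of $i$ lies in a set $Y_i$ from time $T\le2^w$ onward. Then, in either model with $p\le p_1$, the output of $\Phi^*$ at $i$ lies in $Y_i$ except with probability $C_1p$, at each time $t\ge(1+\eta)T+w^{C_1}$.*

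For $w=O(\log N)$, both the memory and the additive delay are polylogarithmic in $N$. The set $Y_i$ may be an exact value or an ultimate bound of the kind proved in [1].

## VI. Design Choices and Discussion

The threshold reflects a race between two times. Among $\Delta$ neighbors, some will lie for about $\ln\Delta/\lambda$ consecutive rounds, so a hub must listen that long before believing any of them. Yet a star can be made to forget everything once in about $\exp(c\lambda/p)$ rounds. Spreading fails when the listening time exceeds the memory time. Theorem 1 shows that, to leading order, no topology presents a worse obstacle.

The relaying block needs only $\varepsilon$, the fault model and an upper bound on the fault rate that satisfies Theorem 1. It needs no bound on the size, the diameter or the edge perturbations. Given a degree bound, walks may be named by neighbor ranks and cut off at a horizon $H$. This leaves at most $(\Delta+1)^{H+1}$ entries, and Theorem 1 persists whenever $H$ exceeds the right side of (11).

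An error probability of order $p$ is unavoidable, since the queried node may itself be faulty. The constants, however, are far from practical: the proof of Theorem 1 assumes $p\le e^{-90}$, and the exponent in Theorem 4 is large. The results establish what is possible rather than a deployable design.

## VII. Conclusion

For fixed synchronous networks with identifiers and unrestricted memory, we have found the asymptotically sharp rate of persistent state corruption that information spreading can tolerate. The rate is independent of the network's size and decays extremely slowly with its degree. Below it, exact answers are recovered almost as fast as in a fault-free network. On large networks of polynomial growth, a small constant rate can be tolerated with small memory as well.

It remains open whether the sharp threshold is attainable with polynomial memory, and what it becomes for anonymous or asynchronous devices.

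## Appendix

**Proof of Lemma 8.** Here *polynomial* means $K^{O(1)}$, with exponent depending only on $a$. Lists are truncated to the sizes allowed by Assumption 2, and missing or malformed data are replaced by defaults. Medians are taken field by field, with a state or message counting as one field.

Let $m=4K+1$. The *committee* of $v$ comprises the first $m$ nodes in breadth-first order from $v$. It contains $v$ and lies in $B(v,m)$, so each node belongs to polynomially many committees.

*Exchanges.* An exchange of radius $r$ *succeeds at* $i$ if $i$ learns three things: the labels of $B(i,r)$, a point of each box in that ball, and the message of each node in the ball that has no fault during the exchange.

A *slow exchange* consists of $2K+1$ successive floods. In a flood, every node clears its list, enters its reading and message, and then merges its neighbors' lists for $r$ rounds. Node $i$ keeps the identifiers found in a majority of the floods and takes medians. A flood with no fault in $B(i,r)$ is exact. So the exchange succeeds if $i$ has no fault and $B(i,r)$ has at most $K$.

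*Epochs.* Epoch $n$ is the interval $((n-1)E,nE]$. Each member of the committee of $v$ stores a *record* for $v$, comprising a state of $\Phi$ and an input. An epoch has two parts.

1. Records are sent by an exchange of radius $r=h+2m$. From the labels, each node finds its committees. For each $k\in B(v,h)$, a member of the committee of $v$ takes the median of the records for $k$ held by the committee of $k$. It applies $\Phi$ for $h$ rounds with these states and inputs. It proposes the resulting state of $v$, together with the input of $v$ just learned.
2. The committee agrees on the vector of proposals and stores its median.

The second part uses a standard result. Among $m>4K$ synchronous, fully connected parties, of which at most $K$ are arbitrary, the correct parties can agree in $O(K)$ rounds on a vector containing each correct party's proposal. It suffices to send the proposals and run $m$ copies of the phase king protocol of Berman and Garay [18]. Each round is implemented by a slow exchange of radius $2m$.

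Node $v$ takes its output from its own record for $v$, and holds it until the next epoch ends.

*Correctness.* Call a member *sound* in epoch $n$ if it has no fault in epochs $n-1$ and $n$. Call $(v,n)$ *calm* if $B(v,\rho)\times(nE-\rho,nE]$ lies after $t_0$ and has at most $K$ faults. We require a polynomial $\rho\ge\max\{2E,r+m\}$ such that

$$\text{if $(v,n)$ is calm, all exchanges of epoch $n$ succeed at all sound members of its committee.}\tag{13}$$

Given (13), the sound members of a calm committee end the epoch with a common record, whose input lies in $U_v$. Define the simulated state of $v$ at time $nh$, and its input for the next $h$ rounds, by this record. If $(v,n)$ is not calm, choose them arbitrarily, with the input in $U_v$. Between multiples of $h$, follow $\Phi$.

Let $R(v,n)=B(v,\rho+h)\times(nE-E-\rho,nE]$. If it has at most $K$ faults, then $(k,n-1)$ and $(k,n)$ are calm for every $k\in B(v,h)$. At most $2K$ members of each such committee are unsound in either epoch, so the medians in part 1 are correct. All sound members of the committee of $v$ then propose the state prescribed by $\Phi$, and it is the one stored.

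As $v$ belongs to its own committee, property 3 of Definition 5 follows. Assumption 2 gives property 1. Slow exchanges satisfy (13), so taking $h=1$ gives a *slow simulation* whose epoch length $E_0$ is polynomial and depends only on $K$.

*Removing the slowdown.* We now let $h$ be large and replace only the exchange in part 1.

Let $\Gamma$ be the algorithm in which each node keeps, for each $s\le r$, the labels within $s$ hops, recomputed in every round from its own label and its neighbors' lists for $s-1$. Its output, the *map*, is the list for $r$. The map of $i$ is correct if $B(i,r)$ had no fault in the last $r+1$ rounds.

Run the slow simulation of $\Gamma$ alongside everything else. Consider the maps used in epoch $n$ by nodes of $B(v,r+m)$. They depend on simulated steps of $\Gamma$ whose regions lie within polynomial distance and time. Choose $\rho$ to cover these regions and the start-up delay of that simulation.

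If $(v,n)$ is calm, none of these steps is faulty. Each such map is then correct unless its holder had a fault in the last $3E_0$ rounds. Thus at most $K'=3KE_0$ points of $B(v,r+m)$ in the epoch are faulty or use a wrong map.

A *fast exchange* lasts $r+2K'+1$ rounds. In every round, each node writes its own reading and message afresh. For every other node $k$ in its map, it copies the entry of $k$ from its first neighbor closer to $k$. At the end, it takes the median of its last $2K'+1$ entries for $k$.

With correct maps, these entries travel along one shortest path at staggered times, and so through disjoint sets of points. At most $K'$ of them are spoiled. Hence (13) holds once $E\ge3E_0$, which ensures that sound members have correct maps.

The epoch length is now $E=h+E_1$, where $E_1\ge3E_0$ is polynomial and independent of $h$. Take $h=KE_1$. All radii, regions and memory factors are polynomial, and the period is $PEE_0$. ∎

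**Proof of Theorem 4.** Call a random set *$(q,b)$-sparse* if there is a fixed graph on the points, of degree less than $b$, such that (3) holds with $q$ for every independent set of that graph. The original fault set is $(p,b)$-sparse for every $b\ge1$.

Suppose $\mathcal F$ is $(q,b)$-sparse and $K=b^2$. We claim that $\mathcal F'$ in Definition 5 is $((Wq)^b,W^2b)$-sparse. Join two simulated points if their regions contain equal or adjacent points. This graph has degree less than $W^2b$.

A region with more than $b^2$ faults contains an independent set of $b$ faults. For an independent set $A$ of simulated points, such sets are disjoint and their union is independent. A union bound gives $\Pr[A\subset\mathcal F']\le(Wq)^{b|A|}$, proving the claim.

Now put $q_0=p$ and

$$K_j=b_j^2,\qquad W_j=K_j^{c_0},\qquad b_{j+1}=W_j^2b_j,\qquad\xi_j=W_jq_j,\qquad q_{j+1}=\xi_j^{b_j}.$$

Choose the integer $b_0$ so large that $\prod_j(1+1/K_j)\le1+\eta$ and $W_{j+1}\le2^{b_j-2}$ for all $j$. Let $p_1=1/(2W_0)$. By induction, $\xi_j\le\frac12$ and $\xi_{j+1}\le\xi_j/2$.

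Let $J\ge1$ be least with $b_{J-1}\ge2w+1$. Then $q_J\le4^{-w}\xi_0$ and $\prod_{j<J}W_j\le b_J=w^{O(1)}$. Put $\Phi_J=\Phi$, and let $\Phi_j$ simulate $\Phi_{j+1}$ by Lemma 8 with parameter $K_j$. This is possible as $N\ge w^{C_1}$. The state size and the period $P$ of $\Phi_0$ are $w^{O(1)}$. By the claim, the fault set at level $j$ is $(q_j,b_j)$-sparse.

A time that is a multiple of $P$ ends an epoch at every level. Passing from level $j$ to level $j+1$ divides the elapsed time by at most $1+1/K_j$ and loses at most $2W_j$ further rounds. So after $(1+\eta)T+w^{C_1}$ physical rounds, more than $T$ rounds have elapsed at level $J$.

The last $T$ of these contain a fault with probability at most $NTq_J\le\xi_0$. Otherwise the output of $\Phi$ at $i$ lies in $Y_i$. This output passes unchanged down to level $0$ unless the current region of $i$ contains a fault at some level, which has probability at most $\sum_j\xi_j\le2\xi_0$. The total error probability is at most $3W_0p$.

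Finally we remove the clock. Let $\Phi^*$ keep $P$ copies of the state of $\Phi_0$, indexed modulo $P$. In each round, copy $k$ is computed from the previous copies $k-1$, using the rule for phase $k$. The output is taken from copy $0$.

For any fixed $t$, the copies $s-t$ at times $s$ form a run of $\Phi_0$ with the same faults, whose clock reads $0$ at time $t$. The bound therefore holds at every $t\ge(1+\eta)T+w^{C_1}$. ∎
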